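# Policy Splicing: Square-Root Regret for Average-Reward Reinforcement Learning in Lipschitz MDPs of Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study average-reward reinforcement learning (RL) against a class $\Phi$ of deterministic policies, from a single trajectory. For Lipschitz MDPs, the published regret bounds have the form $\tilde O(T^{1-1/d_{\rm eff}})$, where $d_{\rm eff}$ grows in the worst case with the state dimension or the number of policy parameters. We show that with finitely many actions, neither dependence is necessary. If the state space is bounded, the policies are uniformly ergodic and $\Phi$ has finite VC (Natarajan) dimension, then our algorithm SPLICE has regret $\tilde O(\sqrt T)$, which is optimal up to logarithmic factors. It needs no curvature condition and no realizability assumption, and it plays only policies from $\Phi$. The result follows from a regret bound for arbitrary uniformly ergodic MDPs, which replaces the number of near-optimal policies by the *path coverability* of their stationary trajectories. We prove that in Lipschitz MDPs this quantity is polylogarithmic in $T$.

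## 1 Introduction

In many control problems the state is continuous, there are few possible decisions, and one searches for a simple rule such as a threshold curve. The natural benchmark is then the best policy of a given class $\Phi$.

Kar and Singh (2024) study this problem for Lipschitz MDPs whose policies are uniformly ergodic. Their model-free policy zooming algorithm has regret $\tilde O(T^{1-1/d_{\rm eff}})$ with $d_{\rm eff}=d^\Phi_z+2$. The zooming dimension $d_z^\Phi$ measures how many distinct near-optimal policies there are, and it can be as large as the number of parameters. Their model-based algorithm has $d_{\rm eff}=2d_{\mathcal S}+d_z^\Phi+3$, where $d_{\mathcal S}$ is the state dimension. They reach $d_{\rm eff}=2$ under a bi-Lipschitz condition on the average reward.

Policy zooming treats a policy as an arm of a bandit. But a trajectory is informative about every policy that would have acted in the same way along part of it. In contextual bandits, this observation gives $\tilde O(\sqrt T)$ regret against any VC class. We show that the same rate is attainable when the actions also move the state.

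### 1.1 Challenges

**Switching is costly.** Importance sampling draws a fresh policy for every sample, so accuracy $\gamma$ takes about $\gamma^{-2}$ switches. A switch can cost a constant even between two optimal members of $\Phi$, so this approach leads to the rate $T^{2/3}$. For $\sqrt T$ regret we can afford only about $\gamma^{-1}$ switches.

**Long runs are confounded.** Suppose that a run of $\psi$ contains a stretch on which $\psi$ acts like a target policy $\phi$. The stretch starts from the stationary law of $\psi$, which differs from that of $\phi$. Their ratio is an unknown function of $d_{\mathcal S}$ variables.

**The useful policies are unknown.** Which policies reproduce the paths of the others depends on the dynamics. This too must be learned within the switching budget.

### 1.2 Contributions

1. We prove $\tilde O(\sqrt T)$ regret against every class of finite Natarajan dimension in finite-action Lipschitz MDPs of any dimension (Theorem 4.3). Bounded transition densities can replace Lipschitz continuity.

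2. For arbitrary state and action spaces, we bound the regret by the path coverability of the near-optimal policies (Theorem 4.1). This joint complexity measure of the MDP and $\Phi$ never exceeds the number of these policies. The algorithm does not need to know it.

3. We show that after a long enough agreement between two policies, the unknown density ratio can be replaced by a single number (Lemma A.2). These numbers solve a contracting linear system. This gives an off-policy estimator that uses only long runs of deterministic policies.

4. We show that under suitable common random numbers, all action sequences of a Lipschitz MDP together reach a bounded expected number of states at each time. This bounds the path coverability (Theorem 4.2).

### 1.3 Past Works

*Average-reward policy search.* Azar et al. (2013) obtain $\tilde O(\sqrt{|\Phi|T})$ regret for finite classes. Azar et al. (2014) and Kar and Singh (2024) treat continuous classes, with dimension-dependent exponents. Discretizing the states also gives such exponents (Ortner and Ryabko 2012; Kar and Singh 2025). Square-root regret is known under linear structure (Wei et al. 2021). It is also known for smooth stochastic policies, up to an approximation error that is paid at every step (Ganesh and Aggarwal 2025). We know of no published $\tilde O(\sqrt T)$ bound in our setting, even for linear threshold policies.

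*Sharing data between policies.* Our outer loop follows policy elimination for contextual bandits (Dudík et al. 2011; Krishnamurthy et al. 2019). With resets or a simulator, trajectories are reused by Kearns et al. (1999), Ng and Jordan (2000), Papini et al. (2019), Dann et al. (2021) and Jia et al. (2023). The closest algorithm is Segment Cover (Li et al. 2026), which grows a list of policies that cover path segments. It is episodic, and it joins segments at frequently visited states. We have neither resets nor repeated states.

*Borrowed tools.* Path coverability applies the coverability coefficient of Xie et al. (2023) to paths. Bounding coverability through common random numbers follows Jia et al. (2023). Our two couplings come from Kleinberg and Tardos (2002) and Haghtalab et al. (2021). Self-consistent normalizing constants go back to Vardi (1985), and covering by multiplicative weights to Alon et al. (2003).

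## 2 Problem Setup

**Notation.** For a signed measure $\xi$, the norm $\|\xi\|$ is the total mass of $|\xi|$. Intervals $[a,b)$ consist of integers. We write $a\vee b$ for the maximum and $a\wedge b$ for the minimum. The letters $c,c_0,c_1,c_2$ denote absolute constants.

The MDP has standard Borel spaces $\mathcal S$ and $\mathcal A$, an unknown kernel $p$, and an unknown measurable reward $r:\mathcal S\times\mathcal A\to[0,1]$. A policy is a measurable map $\phi:\mathcal S\to\mathcal A$. Write $P_\phi(s,\cdot)=p(s,\phi(s),\cdot)$ and $r_\phi(s)=r(s,\phi(s))$.

**Assumption 2.1 (Ergodicity).** There are known $C<\infty$ and $\alpha\in(0,1)$ such that every $\phi\in\Phi$ has a stationary law $\mu_\phi$ with $\|P_\phi^t(s,\cdot)-\mu_\phi\|\le C\alpha^t$ for all $s$ and $t$.

Fix an integer $\tau\ge1$ with $C\alpha^\tau\le 1/100$. Iterating gives, for every signed measure $\xi$,
$$\|\xi P_\phi^t-\xi(\mathcal S)\mu_\phi\|\le 100^{-\lfloor t/\tau\rfloor}\|\xi\|,\qquad t\ge\tau. \tag{1}$$

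The average reward is $J(\phi)=\mu_\phi r_\phi$. Let $\phi^\star$ attain its maximum $J^\star$ over $\Phi$, and put $\Phi_{\le\gamma}=\{\phi\in\Phi:J^\star-J(\phi)\le\gamma\}$. The regret is
$$\mathcal R_\Phi(T)=TJ^\star-\sum_{t<T}r(s_t,a_t).$$

Like policy zooming, our algorithm discretizes an infinite class using a metric.

**Assumption 2.2 (Policy metric).** The agent knows a totally bounded pseudometric $\rho_\Phi$ on $\Phi$ with $|J(\phi)-J(\phi')|\le\rho_\Phi(\phi,\phi')$.

For finite $\Phi$ the discrete metric qualifies. A set is *$\gamma$-separated* if its pairwise distances exceed $\gamma$. Let $M$ be the largest size of a $T^{-1/2}$-separated subset of $\Phi$.

The next assumption is not used in Theorem 4.1.

**Assumption 2.3 (Lipschitz kernel).** $\mathcal S\subseteq[0,1]^{d_{\mathcal S}}$, and $\|p(s,a,\cdot)-p(s',a,\cdot)\|\le L_p\|s-s'\|_\infty$ for some $L_p>0$ and all $s,s',a$.

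**Path coverability.** Let $\mathbb P_\psi$ and $\mathbb E_\psi$ refer to the stationary chain $(s_t)_{t\in\mathbb Z}$ of the policy $\psi$. Let $\mathbb P^\ell_\psi$ be the law of its path $(s_1,a_1,\dots,s_\ell,a_\ell)$. For finite $\Psi\subseteq\Phi$, define
$$\mathcal C_\ell(\Psi)=\sup\Big\{\sum_{\psi\in\Psi}\mathbb P^\ell_\psi(E_\psi):\ \text{the sets }E_\psi\text{ are pairwise disjoint}\Big\}. \tag{2}$$
Clearly $1\le\mathcal C_\ell(\Psi)\le|\Psi|$. The value is small when the policies share most of their paths.

## 3 Algorithm

SPLICE runs in phases of increasing accuracy. In each phase, COVER selects policies that together reproduce the paths of all active policies. ESTIMATE then evaluates every active policy from runs of the selected ones.

> **Algorithm 1: SPLICE.** Initially all of $\Phi$ survives. Stop as soon as $T$ steps have been played.
>
> For $\gamma=\frac12,\frac14,\dots$, while $\gamma\ge T^{-1/2}$:
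> 1. Let $\Psi$ be a maximal $\gamma$-separated set of survivors.
> 2. Run COVER and ESTIMATE to obtain $\hat J(\psi)$ for all $\psi\in\Psi$.
> 3. Keep the survivors within distance $\gamma$ of some $\psi\in\Psi$ with $\hat J(\psi)\ge\max_\Psi\hat J-3\gamma$.
>
> Play any one survivor for the remaining time.

**Parameters.** Put $L=\lceil c_0\log_2(2\tau TM/\delta)\rceil$, $\varepsilon=2^{-10L}$, and
$$H=10L\tau,\quad m=11L,\quad \ell_0=(m+1)H,\quad k=\ell_0+H,\quad \ell_1=(k+1)\ell_0,\quad \ell=4000L\ell_1 .$$
Thus $\ell=O(\tau^2L^5)$. In phase $\gamma$, put
$$v=\gamma/(c_1L^2),\qquad n=\lceil1/v\rceil,\qquad R=\lceil 2000kL^2/v\rceil .$$

**Windows.** To collect a *window* of $\psi$, play $\psi$ for $H$ steps. Then continue, and record $\ell_1+1$ states with their rewards. Label these states $s_{-\ell_1},\dots,s_0$. An *episode* collects many windows of one policy consecutively.

The constant $c_1\ge100$ is fixed in Appendix C. We then take $c_0$ so large that $L\ge10$ and the following are all at most $2^L$: $M$, $T$, $\ell$, $R$, $100/\delta$, and the number of windows in a phase. This is possible because each is bounded by a fixed polynomial in $\tau,T,M,1/\delta$ and $L$.

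**Neighbors.** Fix a target $\phi\in\Psi$. Let $\mathsf{Ag}_\psi[a,b)$ be the event that $\psi(s_t)=\phi(s_t)$ for all $t\in[a,b)$.

The first episode of $\psi$ in a phase includes $10^4L$ extra *test* windows. We call $\psi$ a *neighbor* of $\phi$ if $\mathsf{Ag}_\psi[-\ell_1,0)$ fails in at most a fraction $1/40$ of them.

For a list $Z$ of policies, with repetitions allowed, let $Z^\phi$ be the set of entries that are neighbors of $\phi$. We use an entry $i$ as a subscript in place of its policy. Let $U[a,b)$ be the event that $\mathsf{Ag}_i[a,b)$ fails for every $i\in Z^\phi$. In that case we say that the interval is *uncovered*.

**Splicing weights.** For an offset $a\ge1$ and $i\in Z^\phi$, define
$$N_j=\#\{i'\in Z^\phi:\mathsf{Ag}_{i'}[-a-jH,0)\text{ holds}\},\qquad \pi_0=1,\qquad \pi_{j+1}=\pi_j\Big(1-\frac{N_{j+1}}{1\vee N_j}\Big),$$
$$W_i^a=\sum_{j=0}^{m-1}\frac{\pi_j}{1\vee N_j}\,\mathbb I\{\mathsf{Ag}_i[-a-(j+1)H,0)\}. \tag{3}$$

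These weights describe a random choice. Pick uniformly an entry that agrees with $\phi$ on $[-a,0)$, and keep it if it also agrees on the preceding $H$ steps. Otherwise, extend the interval by those steps and try again. Then $W_i^a$ is the probability that $i$ is kept. The entry that is kept has agreed with $\phi$ on a block that played no part in selecting it.

### 3.1 COVER

Given one window from each entry of $Z$, define the *alarm* $g(\phi)$ as follows. If $Z^\phi=\emptyset$, set $g(\phi)=1$. Otherwise, set
$$g(\phi)=1\wedge\sum_{i\in Z^\phi}X_i,\qquad X_i=\frac1k\sum_{j=1}^kW_i^{j\ell_0}\,\mathbb I\{U[1-j\ell_0,1)\}, \tag{4}$$
where $X_i$ is evaluated on the window of entry $i$. The alarm detects paths that are covered up to time $-1$ and become uncovered at time $0$.

> **Algorithm 2: COVER.** For $b=1,2,4,\dots,2^{\lceil\log_2|\Psi|\rceil}$, run the following *trial*.
> 1. Set $Z=\emptyset$ and $G\equiv0$ on $\Psi$.
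> 2. For rounds $t=1,\dots,R$:
>    - Draw $b$ policies independently from $Q_t\propto e^{G}$ and append them to $Z$.
>    - Play each new entry for one episode, and store $R$ windows.
>    - Using one unused window from every entry of $Z$, compute the alarm $g_t(\phi)$ for all $\phi\in\Psi$. Add $g_t$ to $G$.
> 3. If $\max_\Psi G\le100L$, run no further trials.
>
> Return the last list, with each entry from round $t$ repeated $\lceil R/t\rceil$ times.

### 3.2 ESTIMATE

Play each entry of the returned list for one episode, collecting $L+1$ batches of $n$ new windows. Let $\hat{\mathbb E}_i^t$ be the average over batch $t$ of entry $i$.

For a target $\phi$, write $W_i=W_i^H$ and $D_i=1-\mathbb I\{\mathsf{Ag}_i[-H,0)\}$. Starting from $x^0=\mathbf 1$, compute
$$x_j^t=1+x_j^{t-1}\,\hat{\mathbb E}_j^t[D_j]-\sum_{i\in Z^\phi}x_i^{t-1}\,\hat{\mathbb E}_i^t[W_iD_j],\qquad j\in Z^\phi,\quad 1\le t\le L, \tag{5}$$
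and return
$$\hat J(\phi)=\sum_{i\in Z^\phi}x_i^L\,\hat{\mathbb E}_i^{L+1}\big[W_i\,r_\phi(s_{-1})\big]. \tag{6}$$
If $W_i\neq0$, then entry $i$ played $\phi(s_{-1})$. So the rewards needed in (6) have been observed.

## 4 Regret Analysis

Let $\mathcal C(\gamma)$ be the supremum of $\mathcal C_\ell(\Psi)$ over the $\gamma$-separated sets $\Psi\subseteq\Phi_{\le14\gamma}$.

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, with probability at least $1-\delta$, SPLICE satisfies, for every $\gamma_0\ge T^{-1/2}$,*
$$\mathcal R_\Phi(T)\le18\gamma_0T+c\,\tau^4L^{16}\sum_{\gamma\in\{\frac12,\frac14,\dots\},\ \gamma>\gamma_0}\frac{\mathcal C(\gamma)}{\gamma}+c\,\tau\sqrt{TL}.$$
*In particular, if $\mathcal C(\gamma)\le\bar{\mathcal C}$ for all $\gamma\ge T^{-1/2}$, then $\mathcal R_\Phi(T)\le c\,\tau^2L^8\sqrt{\bar{\mathcal C}\,T}$.*

Suppose that $M$ is polynomial in $T$. If $\mathcal C(\gamma)=\tilde O(\gamma^{-d})$, the theorem gives $d_{\rm eff}=d+2$. Bounding $\mathcal C_\ell(\Psi)$ by $|\Psi|$ therefore recovers the policy zooming rate, up to the choice of constant in the definition of $d_z^\Phi$. The next theorem shows that $\mathcal C_\ell(\Psi)$ can be far smaller than $|\Psi|$. Recall that for two actions, the Natarajan dimension is the VC dimension.

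**Theorem 4.2.** *Suppose that Assumption 2.1 holds, $|\mathcal A|=A<\infty$, and $\Phi$ has Natarajan dimension $V<\infty$. Let $\Psi\subseteq\Phi$ be finite.*

*(i) Under Assumption 2.3, with $N_{\mathcal S}=\lceil L_p(2A)^{V+1}\rceil^{d_{\mathcal S}}$,*
$$\mathcal C_\ell(\Psi)\le A^{2V}(2AN_{\mathcal S}\,\ell)^{V+1}.$$

*(ii) Suppose instead that $p(s,a,\cdot)\le\bar\kappa\bar\nu$ for all $(s,a)$, for some constant $\bar\kappa$ and probability measure $\bar\nu$. Then, with $j_0=\lceil\bar\kappa\ln(e\ell|\Psi|)\rceil$,*
$$\mathcal C_\ell(\Psi)\le1+j_0(A^2\ell j_0)^V.$$

Our main result combines the two theorems. For infinite classes, we take the metric from the domination hypothesis that Kar and Singh (2024) use for their weighted policy distance.

**Theorem 4.3.** *Suppose that the hypotheses of Theorem 4.2(i) or (ii) hold. Suppose also that either $\Phi$ is finite, or $\mu_\phi\le\kappa\nu$ for all $\phi\in\Phi$, with a known constant $\kappa$ and a known probability measure $\nu$. Then, with probability at least $1-\delta$, SPLICE satisfies*
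$$\mathcal R_\Phi(T)\le\Gamma\,(\tau L)^{c(V+1)}\sqrt T .$$
*Here $\Gamma$ depends only on $(A,V,L_p,d_{\mathcal S})$ in case (i), and only on $(A,V,\bar\kappa)$ in case (ii). For finite $\Phi$ we have $L=O(\log(2\tau T|\Phi|/\delta))$. Under domination we have $L=O((V+1)\log(2A(V+1)\kappa\tau T/\delta))$. Thus the regret is $\tilde O(\sqrt T)$.*

The proofs are in Appendices D and E.

*Proof sketch.* The weights (3) split a covered path of $\phi$ among the entries of the list. The part assigned to entry $i$ has almost the same law under $\phi$ as under $i$, up to a scalar $\theta_i$ (Appendix A). COVER finds a list of length $\tilde O(\mathcal C_\ell(\Psi)/\gamma)$ that leaves mass at most $\gamma$ uncovered for every target (Appendix B). The iteration (5) estimates the scalars, and $\tilde O(1/\gamma)$ windows per entry give accuracy $\gamma$ (Appendix C). A phase thus lasts $\tilde O(\mathcal C(\gamma)/\gamma^2)$ steps. Each step costs $O(\gamma)$, switches included.

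**Remark 4.4 (Optimality).** Take $\mathcal S=\{0,1\}$ and $r(s,a)=s$. Let the next state be Bernoulli with a mean determined by the action, and let $\Phi$ consist of $K$ constant policies. This is a $K$-armed bandit with $\mathcal C_\ell(\Phi)=K$. Its minimax expected regret is $\Omega(\sqrt{KT})$ for $2\le K\le T$ (Auer et al. 2002). Hence the rates $\sqrt{\bar{\mathcal C}T}$ and $\sqrt T$ cannot be improved beyond logarithmic factors.

**Remark 4.5 (Regarding the assumptions).** None of the three structural hypotheses of the Lipschitz case can simply be dropped.

- With $\mathcal A=[0,1]$, the construction above contains Lipschitz bandits, which force regret $T^{2/3-o(1)}$ (Kleinberg 2004).
- With unrestricted $\Phi$, the model contains Lipschitz contextual bandits, whose exponent tends to one with the dimension (Slivkins 2014).
- With no bound on the diameter of $\mathcal S$, thresholds on the line can force linear regret (Proposition E.2).

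## 5 Conclusion

With finitely many actions, policy search over a finite-dimensional class in a Lipschitz MDP has effective dimension two. The algorithm needs neither the Lipschitz constant nor the metric on states.

The result concerns the rate in $T$. The state dimension remains in the leading constant, the power of the logarithm grows with $V$, and the algorithm enumerates a net of $\Phi$. We make no claim about practical horizons. Whether the dependence on $V$ can be made polynomial is left open.

## A Properties of Ergodic MDPs

Appendices A–C concern one phase, run to completion and conditioned on the earlier phases.

**Independent windows.** By (1), the conditional law of each window given the past is within $\varepsilon$ of the stationary law of its policy. There are at most $2^L$ windows. We may therefore couple the phase with one in which every window is a fresh stationary draw, at a cost of $2^{-9L}$ in probability. We analyze this version. A stored window is not inspected before it is used, so it is still fresh at that time.

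Fix a target $\phi$ and a policy $\psi$. Define the killed kernel and the disagreement probabilities
$$K(s,\cdot)=\mathbb I\{\phi(s)=\psi(s)\}P_\phi(s,\cdot),\qquad d_j(\phi,\psi)=1-\mu_\phi K^j1,\qquad d_j(\psi,\phi)=1-\mu_\psi K^j1 .$$
Note that $K\le P_\phi$ and $K\le P_\psi$.

We may imagine that the test windows of all policies in $\Psi$ are drawn in advance. By Hoeffding's inequality, every test frequency is within $1/80$ of its mean, except with probability $2|\Psi|^2e^{-3L}\le2^{-2L}$. We condition on such test windows from now on.

**Lemma A.1.** *If $\psi$ is a neighbor of $\phi$, then $d_{\ell_1}(\psi,\phi)\le0.05$ and $d_{\ell_1}(\phi,\psi)\le0.11$. Otherwise $\mathbb P_\phi(\mathsf{Ag}_\psi[-\ell,0))\le\varepsilon$.*

*Proof.* By (1), the inequality $K\le P_\phi$, and a union bound,
$$\mu_\phi K^{\ell_1}1\ge\mu_\psi P_\phi^HK^{\ell_1}1-\varepsilon\ge\mu_\psi K^{H+\ell_1}1-\varepsilon\ge1-2d_{\ell_1}(\psi,\phi)-\varepsilon .$$
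So $d_{\ell_1}(\phi,\psi)\le2d_{\ell_1}(\psi,\phi)+\varepsilon$. The same holds with the roles exchanged. A neighbor has $d_{\ell_1}(\psi,\phi)\le\frac1{40}+\frac1{80}\le0.05$, which proves the first claim.

A non-neighbor has $d_{\ell_1}(\psi,\phi)\ge1/80$, and hence $d_{\ell_1}(\phi,\psi)\ge1/160-\varepsilon$. By (1), from any state the chain of $\phi$ meets a disagreement within $2\ell_1$ steps with probability at least $1/200$. Therefore $\mu_\phi K^\ell1\le(1-1/200)^{2000L}\le\varepsilon$. ∎

For a neighbor $\psi$, define
$$\theta_\psi=\frac{\mu_\phi K^H1}{\mu_\psi K^H1}\in[0.89,\,1.06]. \tag{7}$$
The next lemma is a quantitative form of quasi-stationarity: the killed chain forgets its initial law, up to a scalar.

**Lemma A.2 (Transfer).** *Let $\psi$ be a neighbor of $\phi$. For every $j\ge0$ and every $f=f(s_{-j},\dots,s_0)\in[0,1]$,*
$$\Big|\mathbb E_\phi\big[f\,\mathbb I\{\mathsf{Ag}_\psi[-j-H,0)\}\big]-\theta_\psi\,\mathbb E_\psi\big[f\,\mathbb I\{\mathsf{Ag}_\psi[-j-H,0)\}\big]\Big|\le\varepsilon .$$

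*Proof.* The two expectations equal $\mu_\phi K^H\tilde f$ and $\mu_\psi K^H\tilde f$, where
$$\tilde f(s_{-j})=\int K(s_{-j},ds_{-j+1})\cdots K(s_{-1},ds_0)\,f\ \in[0,1].$$
Put $\xi_q=(\mu_\phi-\theta_\psi\mu_\psi)K^{q\tau}$. It suffices to show that $\|\xi_{10L}\|\le\varepsilon$.

Let $1\le q<10L$ and $0\le t\le H$. By (1) and Lemma A.1, $P_\psi^\tau(1-K^t1)\le0.05+0.01$ at every state. Since $|\xi_q|\le|\xi_{q-1}|P_\psi^\tau$, it follows that
$$|\xi_q|(1-K^t1)\le0.06\,\|\xi_{q-1}\|. \tag{8}$$
The choice (7) gives $\xi_qK^{H-q\tau}1=0$. Hence (8) with $t=H-q\tau$ yields $|\xi_q(\mathcal S)|\le0.06\|\xi_{q-1}\|$.

Now write $\xi_{q+1}=\xi_qP_\psi^\tau-\xi_q(P_\psi^\tau-K^\tau)$. Apply (1) to the first term. The kernel $P_\psi^\tau-K^\tau$ is nonnegative, so (8) with $t=\tau$ bounds the second. Since $\|\xi_q\|\le\|\xi_{q-1}\|$, we get
$$\|\xi_{q+1}\|\le|\xi_q(\mathcal S)|+0.01\|\xi_q\|+0.06\|\xi_{q-1}\|\le0.13\|\xi_{q-1}\|.$$
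Thus $\|\xi_{10L}\|\le2.06\cdot0.13^{5L}\le\varepsilon$. ∎

**Lemma A.3 (Splicing weights).** *Let $|Z|\le2^L$ and fix an offset $a$. Sums over $i$ range over $Z^\phi$.*

*(i) Always $\sum_iW_i^a\le1$. If $N_m\ge1$, then $\sum_iW^a_i\ge1-\varepsilon$.*

*(ii) For $f=f(s_{-a},\dots,s_0)\in[0,1]$, we have $|\mathbb E_\phi[W_i^af]-\theta_i\mathbb E_i[W_i^af]|\le m\varepsilon$.*

*(iii) $\sum_i\theta_i\mathbb E_i[(W_i^a)^2]\le m\,\mathbb E_\phi[1/(1\vee N_m)]+|Z|m^2\varepsilon$.*

*Proof.* (i) Summing (3) over $i$ gives $\sum_j(\pi_j-\pi_{j+1})=1-\pi_m$. The counts $N_j$ are nonincreasing and at most $2^L$. If $N_m\ge1$, at most $L$ indices $j<m$ have $N_{j+1}<N_j/2$. Every other index at least halves $\pi_j$, so $\pi_m\le2^{-(m-L)}=\varepsilon$.

(ii) The factor $f\pi_j/(1\vee N_j)$ lies in $[0,1]$ and depends only on $s_{-a-jH},\dots,s_0$. So Lemma A.2 applies to each of the $m$ terms of (3).

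(iii) By Cauchy–Schwarz, $(W_i^a)^2$ is at most $m$ times the sum of the squared terms of (3). Apply Lemma A.2 to each squared term and sum over $i$. What remains under $\mathbb E_\phi$ is
$$m\sum_{j<m}\frac{\pi_j^2N_{j+1}}{(1\vee N_j)^2}\le\frac m{1\vee N_m}\sum_{j<m}(\pi_j-\pi_{j+1})\le\frac m{1\vee N_m}.\qquad∎$$

## B Analysis of COVER

For a list $Z$, let $\bar g_Z(\phi)$ be the mean of the alarm (4). Define also
$$u_Z(\phi)=\mathbb P_\phi(U[-\ell_0,0)),\qquad \bar u_Z(\phi)=\mathbb P_\phi\big(\mathsf{Ag}_i[-\ell,0)\text{ fails for every }i\in Z\big).$$
Both decrease as $Z$ grows. The estimator needs $u_Z$ to be small, and path coverability controls $\bar u_Z$. The alarm connects the two.

**Lemma B.1.** $\ u_Z(\phi)\le4k\,\bar g_Z(\phi)+2^{-6L}$ *and* $\ \bar g_Z(\phi)\le2\bar u_Z(\phi)+2^{-6L}$.

*Proof.* By Lemma A.1,
$$\mathbb P_\phi(U[-\ell,0))\le\bar u_Z(\phi)+|Z|\varepsilon. \tag{9}$$
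If $Z^\phi=\emptyset$, then the alarm and the left side of (9) both equal $1$, and both claims follow.

Otherwise, put $\sigma=\sum_i\mathbb E_iX_i$. The $X_i$ are independent and lie in $[0,1]$, and $g(\phi)\ge1-\prod_i(1-X_i)$. Hence
$$\tfrac12(1\wedge\sigma)\le1-e^{-\sigma}\le\bar g_Z(\phi)\le\sigma. \tag{10}$$

*Second claim.* An interval that contains an uncovered interval is itself uncovered. So Lemma A.3(i), (ii) and stationarity give $0.89\,\sigma\le\mathbb P_\phi(U[-\ell,0))+|Z|m\varepsilon$. Combine this with (9) and (10).

*First claim.* For $1\le j\le k+1$, let
$$U_j=U[1-j-j\ell_0,\ 1-j).$$
Then $\mathbb P_\phi(U_1)=u_Z(\phi)$, and
$$U_1\subseteq(U_1\cap U_{k+1})\ \cup\ \bigcup_{j=1}^k(U_j\setminus U_{j+1}).$$

The interval of $U_{k+1}$ has length $\ell_1$. Since $Z^\phi\ne\emptyset$, Lemma A.1 gives $\mathbb P_\phi(U_{k+1})\le0.11$. This interval ends at least $H$ steps before that of $U_1$ begins. By (1),
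$$\mathbb P_\phi(U_1\cap U_{k+1})\le0.11\,(u_Z(\phi)+\varepsilon).$$

Shifting time by $j$ turns $U_j\setminus U_{j+1}$ into $U[1-j\ell_0,1)\setminus U[-(j+1)\ell_0,0)$. On this event $N_m\ge1$ for the offset $j\ell_0$, because $mH\le\ell_0$. By Lemma A.3(i), (ii),
$$\mathbb P_\phi(U_j\setminus U_{j+1})\le1.06\sum_i\mathbb E_i\big[W_i^{j\ell_0}\,\mathbb I\{U[1-j\ell_0,1)\}\big]+(|Z|m+1)\varepsilon .$$

Summing these bounds gives $0.89\,u_Z(\phi)\le1.06\,k\sigma+(k|Z|m+k+1)\varepsilon$. Hence $u_Z(\phi)\le2k\sigma+2^{-6L}$. The claim now follows from (10) and $u_Z(\phi)\le1$. ∎

**Lemma B.2.** *Except with probability $2^{-2L}$, COVER stops at some $b<2\mathcal C_\ell(\Psi)$, and the returned list satisfies, for the offset $H$,*
$$\mathbb E_\phi\big[1/(1\vee N_m)\big]\le v\qquad\text{for all }\phi\in\Psi. \tag{11}$$

*Proof.* We apply Lemma F.1 with $x=3L$ at most $|\Psi|+2$ times in each of at most $L+1$ trials. The total failure probability is at most $2^{-2L}$. Let $Z_t$ be the list after round $t$.

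*Step 1: a trial with $b\ge\mathcal C_\ell(\Psi)$ passes the stopping test.* Let $\psi_{t,j}$ be the $j$-th draw of round $t$, and let $Z_{t,j}$ be the list just before this draw. Put
$$Y_t=\frac1b\sum_{j=1}^b\bar u_{Z_{t,j}}(\psi_{t,j})\in[0,1].$$
Consider the state-action paths of length $\ell$ whose actions are those of $\psi_{t,j}$ and of no earlier entry. These sets of paths are disjoint for different $(t,j)$. Under $\mathbb P^\ell_{\psi_{t,j}}$, the set has probability $\bar u_{Z_{t,j}}(\psi_{t,j})$. So (2) gives $\sum_tY_t\le\mathcal C_\ell(\Psi)/b\le1$.

Let $\mathbb E_{t-1}$ denote expectation given the randomness used before round $t$. Since $\bar u_{Z_{t,j}}\ge\bar u_{Z_t}$, we have $\mathbb E_{t-1}Y_t\ge\mathbb E_{t-1}\langle Q_t,\bar u_{Z_t}\rangle$. Lemmas B.1 and F.1 then give
$$\sum_t\mathbb E_{t-1}\langle Q_t,g_t\rangle\le2\sum_t\mathbb E_{t-1}Y_t+1\le5+12L .$$
Applying Lemma F.1 again gives $\sum_t\langle Q_t,g_t\rangle\le10+27L$.

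Since $e^y\le1+2y$ on $[0,1]$, round $t$ multiplies $\sum_\phi e^{G(\phi)}$ by at most $e^{2\langle Q_t,g_t\rangle}$. Hence $\max G\le\ln|\Psi|+20+54L\le100L$. As $\mathcal C_\ell(\Psi)\le|\Psi|$, some trial with $b<2\mathcal C_\ell(\Psi)$ passes.

*Step 2: any trial that passes yields (11).* Fix $\phi$. Given the past and the draws of round $t$, the alarm $g_t(\phi)$ has mean $\bar g_{Z_t}(\phi)$. If the trial passes, Lemma F.1 gives $\sum_t\bar g_{Z_t}(\phi)\le206L$. By monotonicity and Lemma B.1,
$$t\,u_{Z_t}(\phi)\le\sum_{t'\le t}u_{Z_{t'}}(\phi)\le824kL+1\le1000kL,\qquad 1\le t\le R.$$

For a path of $\phi$, let $I$ be the first round that drew a neighbor agreeing with $\phi$ on $[-\ell_0,0)$. Set $I=\infty$ if there is none. That neighbor is repeated at least $R/I$ times in the returned list, so $1/(1\vee N_m)\le(I\wedge R)/R$. Finally,
$$\mathbb E_\phi[I\wedge R]=1+\sum_{t=1}^{R-1}u_{Z_t}(\phi)\le1+1000kL(1+\ln R)\le2000kL^2\le vR.\qquad∎$$

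## C Analysis of ESTIMATE

**Lemma C.1.** *Given a list that satisfies (11), we have $|\hat J(\phi)-J(\phi)|\le\gamma$ for all $\phi\in\Psi$, except with probability $2^{-2L}$.*

*Proof.* Fix $\phi$. By (11), $Z^\phi$ is nonempty. Write $\lambda_i(f)=\mathbb E_i[W_if]$ and $w_i=\lambda_i(1)$. Since $\mathbb P_\phi(N_m=0)\le v$ and $v\ge2^{-L}$, Lemma A.3 gives, for every $f=f(s_{-H},\dots,s_0)\in[0,1]$,
$$\Big|\mathbb E_\phi f-\sum_i\theta_i\lambda_i(f)\Big|\le2v,\qquad\sum_iw_i\le1.2,\qquad\sum_i\mathbb E_iW_i^2\le2mv. \tag{12}$$

*Step 1: the scalars nearly solve a contracting system.* Definition (7) says that $\theta_j(1-\mathbb E_jD_j)=1-\mathbb E_\phi D_j$. Applying (12) to $f=D_j$, we obtain
$$\theta=\mathbf 1+B\theta+e,\qquad(Bx)_j:=x_j\,\mathbb E_jD_j-\sum_ix_i\lambda_i(D_j),\qquad\|e\|_\infty\le2v. \tag{13}$$
By Lemmas A.1 and A.3, $\mathbb E_jD_j\le0.05$ and $\sum_i\lambda_i(D_j)\le(0.11+|Z|m\varepsilon)/0.89\le0.13$. So every absolute row sum of $B$ is at most $0.18$.

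The iteration (5) reads $x^t=\mathbf 1+\hat B_tx^{t-1}$, where the matrices $\hat B_t$ are independent with mean $B$. The $j$-th absolute row sum of $\hat B_t$ is at most $\hat{\mathbb E}^t_jD_j+\sum_i\hat{\mathbb E}^t_i[W_iD_j]$. This is a sum of independent terms in $[0,2/n]$, with mean at most $0.18$ and variance at most $0.36/n$. Since $n\ge100L^2$, Lemma F.2 shows that it exceeds $1/2$ with probability at most $2e^{-5L}$. If no row sum exceeds $1/2$, then $\|x^t\|_\infty\le2$ for all $t$.

*Step 2: the directions in which errors matter.* Define row vectors by $y^0_i=\lambda_i(r_\phi(s_{-1}))$ and $y^t=y^0B^t$. Then $\|y^t\|_1\le1.2\cdot4^{-t}$. Moreover,
$$|(yB)_i|=\Big|y_i\,\mathbb E_iD_i-\lambda_i\Big(\sum_jy_jD_j\Big)\Big|\le0.05|y_i|+w_i\|y\|_1 .$$
By induction, $|y^t_i|\le2w_i$ for all $i$ and $t$.

*Step 3: the noise in these directions.* Fix $t\le L$ and condition on the earlier batches. Put $y=y^{L-t}$ and $x=x^{t-1}$, and suppose that $\|x\|_\infty\le2$. Then
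$$y\hat B_tx=\sum_i\hat{\mathbb E}_i^t\Big[x_i\Big(y_iD_i-W_i\sum_jy_jD_j\Big)\Big].$$
The expression in square brackets is at most $4(w_i+W_i)\le8$ in absolute value. Its second moment under $\mathbb P_i$ is at most $64\,\mathbb E_iW_i^2$.

By (12), $y\hat B_tx$ therefore has variance at most $128mv/n\le128mv^2$. It is a sum of independent terms bounded by $8v$. By Lemma F.2,
$$|y^{L-t}(\hat B_t-B)x^{t-1}|\le cLv$$
except with probability $2e^{-5L}$. The same argument applied to (6) gives $|\hat J(\phi)-y^0x^L|\le cLv$.

*Step 4: conclusion.* By (13), $x^t-\theta=B(x^{t-1}-\theta)+(\hat B_t-B)x^{t-1}-e$. Unrolling this recursion,
$$\hat J(\phi)-J(\phi)=\big(\hat J(\phi)-y^0x^L\big)+y^L(\mathbf 1-\theta)+\sum_{t=1}^Ly^{L-t}\big[(\hat B_t-B)x^{t-1}-e\big]+\big(y^0\theta-J(\phi)\big).$$
In absolute value, the second term is at most $4^{-L}\le v$. The terms containing $e$ total at most $4v$. The last term is at most $2v$ by (12). Step 3 bounds the remaining terms.

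So the error is at most $c_2L^2v$, where $c_2$ does not depend on $c_0$ or $c_1$. With $c_1=c_2\vee100$, this is at most $\gamma$. A union bound over targets, batches and rows gives failure probability at most $2|\Psi|(L+1)(|Z|+1)e^{-5L}\le2^{-2L}$. ∎

## D Proof of Theorem 4.1

There are at most $L$ phases. By Appendices A–C, the conclusions of Lemmas B.2 and C.1 hold in all of them, except with probability $4L\,2^{-2L}\le\delta/2$. Assume that they hold.

**Elimination.** We claim that at the start of phase $\gamma$, the policy $\phi^\star$ survives and all survivors lie in $\Phi_{\le14\gamma}$. This is clear for $\gamma=1/2$.

Suppose that it holds in phase $\gamma$. Some $\psi^\star\in\Psi$ is within distance $\gamma$ of $\phi^\star$. Then $\hat J(\psi^\star)\ge J^\star-2\gamma\ge\max\hat J-3\gamma$, so $\phi^\star$ is kept. Any policy that is kept has
$$J\ge\max\hat J-5\gamma\ge J^\star-7\gamma .$$
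This is the claim for $\gamma/2$.

**Length of a phase.** A trial collects $O(bR^2)$ windows. The returned list has $O(bRL)$ entries, so ESTIMATE collects $O(bRL^2n)=O(bR^2)$ windows. Each window takes $O(\ell_1)=O(\tau^2L^4)$ steps, and $R=O(\tau L^6/\gamma)$. Since $b$ doubles and stays below $2\mathcal C(\gamma)$, phase $\gamma$ lasts at most
$$c\,\tau^4L^{16}\,\mathcal C(\gamma)/\gamma^2 \tag{14}$$
steps. Each of its episodes collects at least $1/\gamma$ windows, and so lasts at least $\tau/\gamma$ steps.

**Regret decomposition.** As in Kar and Singh (2024), we use the Poisson equation. Let $h_\phi=\sum_{t\ge0}(P_\phi^tr_\phi-J(\phi))$. By (1),
$$\|h_\phi\|_\infty\le2\tau,\qquad J(\phi)+h_\phi=r_\phi+P_\phi h_\phi. \tag{15}$$
If $\phi_t$ is the policy played at time $t$, then
$$\mathcal R_\Phi(T)=\underbrace{\sum_t\big(J^\star-J(\phi_t)\big)}_{(a)}+\underbrace{\sum_t\big(h_{\phi_t}(s_{t+1})-h_{\phi_t}(s_t)\big)}_{(b)}+\underbrace{\sum_t\big(P_{\phi_t}h_{\phi_t}(s_t)-h_{\phi_t}(s_{t+1})\big)}_{(c)} .$$

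- In (a), each step of phase $\gamma$ contributes at most $14\gamma$. Each step after the last phase contributes at most $14T^{-1/2}$.
- The sum (b) telescopes to at most $4\tau$ per episode. This is at most $4\gamma$ per step of phase $\gamma$, plus $4\tau$ for the final episode.
- The sum (c) is a martingale with increments bounded by $4\tau$. By the Azuma–Hoeffding inequality, it is at most $4\tau\sqrt{2T\ln(2/\delta)}$ with probability at least $1-\delta/2$.

Apart from the final $4\tau$, the steps outside phases with $\gamma>\gamma_0$ contribute at most $18\gamma_0T$ to (a) and (b). A phase with $\gamma>\gamma_0$ contributes at most $18\gamma$ times (14). This proves the first bound. For the second, take $\gamma_0=\tau^2L^8\sqrt{\bar{\mathcal C}/T}$. ∎

## E Path Coverability of Lipschitz MDPs

**Lemma E.1.** *Let $(\omega_\psi)_{\psi\in\Psi}$ be random paths on a common probability space. Suppose that the law of each $\omega_\psi$ is within $\eta$ of $\mathbb P^\ell_\psi$. Then*
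$$\mathcal C_\ell(\Psi)\le\mathbb E\,\#\{\omega_\psi:\psi\in\Psi\}+|\Psi|\eta .$$

*Proof.* If the sets $E_\psi$ are disjoint, then the paths $\omega_\psi$ with $\omega_\psi\in E_\psi$ are distinct. So $\sum_\psi\mathbb I\{\omega_\psi\in E_\psi\}\le\#\{\omega_\psi:\psi\in\Psi\}$. Take expectations. ∎

### E.1 Proof of Theorem 4.2

**(i)** We first recall a coupling. Finitely many probability measures $p_1,\dots,p_d$ have a coupling $(Y_1,\dots,Y_d)$ with
$$\Pr(Y_i\ne Y_j)\le\|p_i-p_j\|\quad\text{for all }i,j. \tag{16}$$
To construct it, let $\bar p$ be their average and $f_i=dp_i/d\bar p\le d$. Draw an i.i.d. sequence of points $(y,z)$ from $\bar p\otimes\mathrm{Unif}[0,d]$. Let $Y_i$ be the first $y$ with $z\le f_i(y)$. Then $Y_i\sim p_i$. The first point accepted by $i$ or $j$ is accepted by only one of them with probability
$$\frac{\int|f_i-f_j|\,d\bar p}{\int(f_i\vee f_j)\,d\bar p}\le\|p_i-p_j\|,$$
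which proves (16).

Start from a one-point set $\mathcal X_0\subseteq\mathcal S$. Given the finite set $\mathcal X_t$, draw $Y^t_{s,a}\sim p(s,a,\cdot)$ for all $(s,a)\in\mathcal X_t\times\mathcal A$, coupled as in (16). Let $\mathcal X_{t+1}$ be the set of values drawn. Each policy $\psi$ follows $s_{t+1}=Y^t_{s_t,\psi(s_t)}$, and this is a Markov chain with kernel $P_\psi$.

Put $q=V+1$. Partition $\mathcal S$ into at most $N_{\mathcal S}$ cells of diameter at most $(2A)^{-q}/L_p$. In each cell that meets $\mathcal X_t$, choose one point of $\mathcal X_t$ as the leader. Write $\hat s$ for the leader of the cell of $s$. Then
$$|\mathcal X_{t+1}|\le AN_{\mathcal S}+\sum_{(s,a)\in\mathcal X_t\times\mathcal A}\mathbb I\{Y^t_{s,a}\ne Y^t_{\hat s,a}\}.$$

Given $\mathcal X_t$, each indicator has mean at most $(2A)^{-q}$, by (16) and Assumption 2.3. Its conditional $L^q$ norm is thus at most $1/(2A)$. By Minkowski's inequality, the sum has conditional $L^q$ norm at most $|\mathcal X_t|/2$. Hence
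$$\big\||\mathcal X_{t+1}|\big\|_{L^q}\le AN_{\mathcal S}+\tfrac12\big\||\mathcal X_t|\big\|_{L^q},\qquad\text{and so}\qquad\sup_t\big\||\mathcal X_t|\big\|_{L^q}\le2AN_{\mathcal S}.$$

Let $\omega_\psi$ be the path of $\psi$ on $[t,t+\ell)$, and put $\Sigma=|\mathcal X_t|+\dots+|\mathcal X_{t+\ell-1}|$. Given the random draws, $\omega_\psi$ is determined by its first state and by the restriction of $\psi$ to $\mathcal X_t\cup\dots\cup\mathcal X_{t+\ell-1}$. By Lemma F.3, the expected number of distinct paths is at most
$$\mathbb E\big[\Sigma\,(A^2\Sigma)^V\big]\le A^{2V}(2AN_{\mathcal S}\,\ell)^{V+1}.$$
Apply Lemma E.1 with $\eta=C\alpha^t$, and let $t\to\infty$.

**(ii)** Since $\mu_\psi=\mu_\psi P_\psi$, we also have $\mu_\psi\le\bar\kappa\bar\nu$. For each $t=1,\dots,\ell$, draw an independent i.i.d. sequence of proposals $(y,z)$ from $\bar\nu\otimes\mathrm{Unif}[0,\bar\kappa]$. All policies share these proposals.

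Policy $\psi$ takes as $s_t$ the first $y$ with $z\le f(y)$. Here $f$ is the $\bar\nu$-density of $\mu_\psi$ if $t=1$, and of $p(s_{t-1},a_{t-1},\cdot)$ otherwise. The resulting path has law $\mathbb P_\psi^\ell$.

Each proposal is accepted with probability $1/\bar\kappa$. So the expected number of policies that ever need more than $j_0$ proposals is at most $|\Psi|\ell e^{-j_0/\bar\kappa}\le1$. The path of any other policy is determined by one of $j_0$ first states and by the policy's restriction to $\ell j_0$ points. Lemmas F.3 and E.1 finish the proof. ∎

### E.2 Proof of Theorem 4.3

If $\Phi$ is finite, use the discrete metric. Then $M\le|\Phi|$.

Under domination, (15) and the stationarity of $\mu_\phi$ give
$$J(\phi)-J(\phi')=\mu_\phi\big(r_\phi-r_{\phi'}+(P_\phi-P_{\phi'})h_{\phi'}\big).$$
The integrand vanishes where $\phi=\phi'$, and it is at most $5\tau$ in absolute value. So we may take
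$$\rho_\Phi(\phi,\phi')=5\tau\kappa\,\nu(\phi\ne\phi').$$

To bound $M$, we use the standard random sampling argument. Suppose that $M'\ge2$ policies pairwise differ on sets of $\nu$-measure more than $\eta$. A sample of $j=\lceil2\eta^{-1}\ln M'\rceil$ points from $\nu$ separates all pairs with positive probability. By Lemma F.3, $M'\le(A^2j)^V$, and so
$$\log M'=O\big((V+1)\log(2A(V+1)/\eta)\big).$$
Hence Assumption 2.2 holds, and taking $\eta=T^{-1/2}/(5\tau\kappa)$ gives the stated order of $L$.

In both cases, substitute Theorem 4.2 into the second bound of Theorem 4.1, using $\ell=O(\tau^2L^5)$ and $\ln(e\ell|\Psi|)=O(L)$. ∎

### E.3 Unbounded State Spaces

The usual binary tree construction shows that the diameter of $\mathcal S$ matters.

**Proposition E.2.** *For every $T\ge2$ and every algorithm, there is an instance on which $\mathcal R_\Phi(T)\ge T/e$ with probability at least $1/2$. It has $\mathcal S\subset\mathbb R$, $A=2$, $V=1$ and $L_p=2$, and both $\tau$ and $\log|\Phi|$ are $O(\log T)$.*

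*Proof.* Let $d=\lceil\log_2T\rceil+2$. Arrange $\mathcal S=\{1,\dots,2^d-1\}$ as a complete binary search tree. Every kernel on $\mathcal S$ is $2$-Lipschitz.

At each step, the state jumps to the root with probability $1/d$. Otherwise it moves to the left child under action $0$ and to the right child under action $1$, except that a leaf stays in place. Assumption 2.1 holds with $C=2$ and $\alpha=1-1/d$.

Let $\Phi$ consist of the thresholds $s\mapsto\mathbb I\{s<w\}$, where $w$ is a leaf. Give reward $1$ at one uniformly random leaf, and $0$ elsewhere. Then $J^\star=(1-1/d)^{d-1}\ge1/e$.

There are at least $2T$ leaves, and the observations do not depend on the rewarded leaf until it is visited. So the algorithm misses it with probability at least $1/2$. The same then holds for some fixed leaf. ∎

## F Useful Results

**Lemma F.1.** *Let $Y_1,\dots,Y_R\in[0,1]$ be adapted to a filtration, with conditional means $\bar Y_t$. For $x>0$, with probability at least $1-2e^{-x}$,*
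$$\sum_tY_t\le2\sum_t\bar Y_t+x\qquad\text{and}\qquad\sum_t\bar Y_t\le2\sum_tY_t+2x .$$

*Proof.* On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. So the partial products of $e^{Y_t-2\bar Y_t}$ and of $e^{\bar Y_t/2-Y_t}$ are supermartingales. Apply Markov's inequality to each. ∎

**Lemma F.2 (Bernstein's inequality).** *Let $S$ be a sum of independent terms, each at most $\beta$ in absolute value. For $x>0$, with probability at least $1-2e^{-x}$,*
$$|S-\mathbb ES|\le\sqrt{2x\operatorname{Var}S}+2\beta x .$$

**Lemma F.3 (Natarajan's lemma; Shalev-Shwartz and Ben-David 2014, Lemma 29.4).** *A class of functions with $A$ possible values and Natarajan dimension $V$ has at most $(A^2j)^V$ distinct restrictions to any set of $j\ge1$ points.*
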